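# Sample Complexity of Multi-Stage Stochastic Optimization via Slope-Corrected Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex multi-stage stochastic problems often come with good approximations of their cost-to-go functions. The parameterized stochastic hybrid approximation algorithm of Tinoco De Rubira, Roald & Hug refines them with slope corrections, which it generalizes across sample paths using radial basis functions. In this work, the number of paths that any algorithm needs in order to profit from such approximations is determined. Costs and decisions are assumed to be bounded, the ratio of approximate to true curvature lies between $\theta\le1$ and $\Theta\ge1$, the optimal slope corrections have kernel norm at most $B$, and the returned policy may not draw further samples.

With $\kappa=\Theta/\theta$, $T$ stages and $d\ge24T$ variables per stage, the best worst-case excess cost attainable from $N$ paths is
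$$\min\{1,(B^2\kappa^{2T}/N)^{1/4}\},$$
up to factors polynomial in $T$, $d$, $\kappa$, $\log N$ and the kernel bandwidth. Hence any fixed curvature error, however small, makes exponentially many paths necessary in the worst case. For quadratic cost-to-go functions and approximations with relative curvature error $\varepsilon$, and uniformly strongly convex costs, the base of the exponential drops to $1/(1-\varepsilon^2)$. No smaller base holds for all convexity moduli, even with four variables per stage. The upper bounds concern samples, not running time.

## 1 Introduction

In applications such as power system operations, a planner usually has a reasonable model of future costs before any stochastic optimization is attempted. It is natural to hope that this model, together with a moderate number of sampled futures, is enough to obtain a nearly optimal policy.

Cheung & Powell proposed correcting the slope of such a model with sampled subgradients in two-stage problems [4]. Tinoco De Rubira, Roald & Hug extended the procedure to many stages by making each correction a radial basis expansion in the observation history [10]. They proved convergence of a subsequence for finite-support uncertainty, with generalization switched off and under additional drift assumptions. No rate is given. Their experiments suggest that the method benefits from two properties: accurate initial approximations, and corrections that generalize between histories.

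Known sample bounds rely on other properties. The bounds of Shapiro & Nemirovski for sampled scenario trees grow exponentially with the horizon [9]. Park & Hanasusanto obtained polynomial dependence on the horizon for Markovian uncertainty [8], and Leclère proved a polynomial iteration bound for stochastic dual dynamic programming [6]. Closest to the present setting, Bertsimas & Villalobos Carballo learn policies from sample paths in a reproducing kernel Hilbert space [2]. There, the decisions themselves belong to this space. A slope correction instead acts through a chain of optimization problems, which may magnify its error.

Exponential lower bounds under exact representability are known in reinforcement learning. Weisz, Amortila & Szepesvári [13] and Wang, Foster & Kakade [12] obtained them by scaling a hidden signal geometrically across stages, an idea that is also used here. Their constructions concern general Markov decision processes. They do not cover convex problems with exogenous uncertainty, in which one sample path can be used to evaluate every policy.

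In this work, both properties on which [10] relies are granted, and their worst-case value is computed. If the curvature of the initial approximations is correct up to a ratio $\kappa$, then the number of paths needed grows like $\kappa^{2T}$. The upper bound allows continuous and arbitrarily dependent uncertainty. The matching lower bound uses finite scenario trees and $24T$ variables per stage. It applies to all algorithms whose sampling ends before the policy is executed. In the hard instances, the initial slopes are exact along the optimal trajectory at all stages but one, where their error is at most $\kappa^{3-T}$. A memory lower bound and the corresponding exponential rate for quadratic problems are also obtained.

Section 2 defines the problem class. Section 3 describes an algorithm that attains the upper bounds. Section 4 presents the hard instances, and Section 5 concludes. Theorems and proofs are collected in the Appendix.

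## 2 Convex Multi-Stage Stochastic Optimization Problems

Following [10], let $T\ge3$, let $w_1,\dots,w_T$ be an exogenous process with compact support and deterministic $w_1$, and let $\mathcal W_t:=(w_1,\dots,w_t)$. The problem is given by
$$
\begin{aligned}
H_t(x,\mathcal W_t)&:=\min\{F_t(x_t,w_t)+G_t(x_t,\mathcal W_t)\mid x_t\in\mathcal X_t(x,w_t)\},\\
G_t(x,\mathcal W_t)&:=\mathbb E[H_{t+1}(x,\mathcal W_{t+1})\mid\mathcal W_t],\qquad G_T:=0,
\end{aligned}\tag{1}
$$
with $x_0$ fixed. The costs $F_t(\cdot,w_t)$ are continuous and strongly convex, with no prescribed modulus. The mappings $\mathcal X_t(\cdot,w_t)$ have closed convex graphs and compact values, and are nonempty near every feasible input. All data are measurable.

A policy assigns feasible decisions to all histories. The optimal policy is denoted by $x^*$ and its expected cost by $J^*$. The *excess cost* of a policy is its expected cost minus $J^*$.

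Convex, continuously differentiable approximations $\widehat G_t(\cdot,\mathcal W_t)$ are provided. Slope corrections $g_t$ define the policy
$$
x_t=\arg\min\{F_t(x,w_t)+\widehat G_t(x,\mathcal W_t)+g_t(\mathcal W_t)^\top x\mid x\in\mathcal X_t(x_{t-1},w_t)\},\tag{2}
$$
where $\widehat G_T=0$ and $g_T=0$. The corrections generated in [10] belong to the reproducing kernel Hilbert space of
$$\phi_t(\mathcal W,\mathcal W'):=e^{-\gamma_t\|\mathcal W-\mathcal W'\|_2},\qquad\gamma_t>0.$$
The squared *kernel norm* of a vector-valued function is the sum of the squared norms of its components in this space.

Fix the parameters $\gamma_t$, a dimension $d$, and numbers $B\ge1$ and $0<\theta\le1\le\Theta$. Put $\kappa:=\Theta/\theta$ and $\gamma:=\min\{1,\gamma_2\}$.

**Assumption 1** (Scale). *All feasible decisions satisfy $x_t\in[-2,2]^d$ and $|F_t(x_t,w_t)|\le1$.*

**Assumption 2** (Curvature). *For $t<T$, the function $G_t(\cdot,\mathcal W_t)$ is differentiable at $x_t^*$. The functions $\widehat G_t-\theta G_t$ and $\Theta G_t-\widehat G_t$ are finite and convex on a convex set that contains all feasible stage-$t$ decisions and a neighborhood of $x_t^*$.*

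**Assumption 3** (Generalization). *For $t<T$, the optimal slope correction*
$$g_t^*(\mathcal W_t):=\nabla G_t(x_t^*,\mathcal W_t)-\nabla\widehat G_t(x_t^*,\mathcal W_t)$$
*agrees almost surely with a function of kernel norm at most $B$.*

Assumption 2 is a two-sided form of relative smoothness [1]. For twice differentiable functions it reads $\theta\nabla^2G_t\preceq\nabla^2\widehat G_t\preceq\Theta\nabla^2G_t$.

An algorithm knows $F_t$, $\mathcal X_t$, $\widehat G_t$ and the parameters above, but not the law of the process. It makes at most $N\ge2$ requests, possibly adaptive and randomized. Each request returns a complete sample path or a sampled continuation of a chosen history. The algorithm then returns a policy, which observes the process but has no access to the sampler.

Let $\mathcal E(N)$ be the infimum over algorithms of the worst expected excess cost over all instances that satisfy Assumptions 1–3.

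## 3 Slope Correction by Policy Selection

### 3.1 Background and Overview

The main step is a stability estimate. Under Assumption 2, the excess cost accumulated by (2) is multiplied by at most $\kappa$ at each stage, apart from a term proportional to the new slope error. Suitable corrections can then be found with two standard devices: restricting a kernel expansion to sampled centers [14], and comparing policies on common sample paths [7].

### 3.2 Algorithm

Draw $N$ independent complete paths $\mathcal W^1,\dots,\mathcal W^N$ and fix an integer $1\le n\le N/2$. For each $t<T$, consider the functions
$$\sum_{i=1}^n\lambda_i\,\phi_t(\cdot,\mathcal W_t^i),\qquad\lambda_i\in\mathbb R^d,$$
of kernel norm at most $B$. They form a ball of dimension at most $nd$, which has a $B/\sqrt n$-net with at most $(1+2\sqrt n)^{nd}\le(3n)^{nd}$ elements.

Each choice of one net element per stage defines a candidate policy through (2). The candidate with the lowest average cost on the remaining $N-n$ paths is returned.

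### 3.3 Sample Requirements

Theorem 1 shows that, under Assumptions 1–3, this algorithm gives
$$
\mathcal E(N)\le7\,T^{3/2}\sqrt{d\log N}\;\min\Big\{1,\Big(\frac{B^2\kappa^{2T}}{N}\Big)^{1/4}\Big\}.\tag{3}
$$
The bound does not involve the dimension of the uncertainty. The search over candidates is exhaustive, so the algorithm serves only to establish what the samples allow.

## 4 Hard Instances

### 4.1 Background and Overview

The main instance has a state with $m$ components. One component, identified by a hidden label, should be negative, and the others should be positive. An aggregate ramp limit prevents lowering all of them as a precaution.

At each stage, postponing the repair of a wrong component is about $\kappa$ times as expensive as repairing it. The approximation prices the two options equally. This allows the price of a mistake to grow geometrically while no slope correction is needed after stage 2. The mechanism is a convex counterpart of the procrastination examples of Kleinberg & Oren [5].

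Since the stage-2 correction is exponentially small, a function of small kernel norm can encode unrelated labels for exponentially many histories.

### 4.2 Exogenous Random Process

All instances below share the following construction. The observation $w_2=z$ is uniform on $\{0,1\}^p$. The unknown part of the law is a map $\sigma:\{0,1\}^p\to\{1,\dots,m\}$, and $j=\sigma(z)$ is called the *label*.

In this section $t$ ranges over $\{2,\dots,T-1\}$. Given $z$, the later observations are independent, with
$$
w_{t+1}=(\ell,\iota)=\begin{cases}(j,0)&\text{with probability }\pi_t,\\ (j,1)&\text{with probability }\pi_t^2,\\ (\text{a uniformly random label},\,0)&\text{otherwise,}\end{cases}
$$
where $0<\pi_t\le1/4$.

The decisions are $x_t=(y_t,\bar y_t)$, with constraints $y_t\in\mathcal Y_t(y_{t-1})$ and $\bar y_{t+1}=y_t$. The set $\mathcal Y_2$ is constant. All other coordinates, including any needed to reach dimension $d$, are fixed at zero and charged half their square. Stage $t$ charges $f_t(y_t)$. Stage $t+1$ charges, at $y=\bar y_{t+1}$,
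$$
k_t(y)+\bar b_t^\top y+\frac{1-\iota}{\pi_t}(b_t^\ell-\bar b_t)^\top y+\frac{\iota}{\pi_t^2}c_t^\ell(y).\tag{4}
$$
Here $f_t$ and $k_t$ are strongly convex, the $c_t^\ell$ are convex, and $\bar b_t$ is the average of the vectors $b_t^1,\dots,b_t^m$. None of these data depends on $\sigma$.

Taking expectations in (4) gives $G_t(x_t,\mathcal W_t)=V_t^{\sigma(z)}(y_t)$, where
$$
V_t^j(y)=k_t(y)+(b_t^j)^\top y+c_t^j(y)+\min_{y'\in\mathcal Y_{t+1}(y)}\{f_{t+1}(y')+V_{t+1}^j(y')\}.\tag{5}
$$
The minimum is omitted for $t=T-1$, and additive constants in $V_t^j$ are ignored throughout. The function $G_1$ is constant, and $\widehat G_1:=0$.

### 4.3 Problem Formulation

Let $m:=6T$ and $\pi_t:=\pi\le1/(8m)$. Define
$$
a:=\frac{\pi}{100},\qquad\omega:=\pi^2,\qquad a_t:=a\,\kappa^{t-T+1}(1-\omega)^{t-2},
$$
$$
\eta_t:=\omega^t,\qquad\zeta_t:=\omega^{t-1}-\omega^t,\qquad\mu_t:=a_2\,\omega^t .
$$
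Write $y=(u,v)\in\mathbb R^m\times\mathbb R^m$, where $u$ is the state and $v$ is its downward ramp. The feasible sets are
$$
\begin{aligned}
\mathcal Y_2&:=\Big\{(u,v)\in[-1,1]^{2m}\ \Big|\ \sum_iu_i\ge m-3\Big\},\\
\mathcal Y_t(u,v)&:=\Big\{(u',v')\ \Big|\ u'+v'=u,\ \|u'\|_\infty\le1,\ \sum_i(v_i')_+\le3\Big\},\qquad t\ge3 .
\end{aligned}
$$
Let $h_\eta(x)$ be the Huber function, equal to $x^2/(2\eta)$ for $|x|\le\eta$ and to $|x|-\eta/2$ otherwise. Set
$$
\begin{aligned}
f_t(y)&:=\frac{\mu_t}{4m}\big(\|u\|_2^2+(m-1)\|v\|_2^2\big),\\
\widehat G_t(y)&:=f_t(y)+\theta a_t\sum_i\big(h_{\eta_t}(u_i)+h_{\zeta_t}(v_i)\big),\\
U_t(y)&:=f_t(y)+a_t\sum_i\big(h_{\eta_t}(u_i)+\kappa^{-1}h_{\zeta_t}(v_i)\big).
\end{aligned}
$$
Let $s^j\in\mathbb R^m$ have entry $-1$ in position $j$ and $+1$ elsewhere. With $r_t:=(1-1/m)^{t-1}$, define
$$y_t^j:=(r_ts^j,\ r_{t-1}s^j/m),\qquad g^j:=-\nabla(f_2+\widehat G_2)(y_2^j).$$
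Lemma 7 provides $k_t$, $b_t^j$ and $c_t^j$ for which the optimal trajectory is $y_t^j$ and, on $\|u\|_\infty\le1$,
$$
V_t^j(y)=U_t(y)+a_t(s^j)^\top\big((\theta-1)u+(\theta-\kappa^{-1})v\big)+\mathbf 1_{\{t=2\}}(g^j)^\top y.\tag{6}
$$

### 4.4 Sample Requirements

For $d\ge24T$, Theorem 2 gives
$$
\mathcal E(N)\ge\frac1{20000\,T}\min\Big\{1,\Big(\frac{\gamma B^2\kappa^{2T-6}}{N\sqrt{\log N}}\Big)^{1/4}\Big\}.\tag{7}
$$
This matches (3) in the powers of $B$, $N$ and $\kappa^T$. The algorithm of [10] uses one path per iteration, so (7) applies to its first $N$ iterations for every choice of step lengths. The hard instance depends on $N$, and there is no conflict with asymptotic convergence on a fixed instance.

Suppose that $B$, $1/\gamma$ and $d\ge24T$ are polynomial in $T$. By (3) and (7), every inverse-polynomial accuracy is attainable from polynomially many paths if and only if $\kappa^T$ is polynomial, that is,
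$$\kappa=1+O\Big(\frac{\log T}{T}\Big).$$

### 4.5 Memory Requirements

The algorithm of [10] stores every sampled path. Theorem 3 shows that compression cannot remove the exponential cost. For $d\ge24T$, policies described by $K\ge2$ bits cannot guarantee excess cost below $1/(20000\,T)$ unless $K\sqrt{\log K}>\gamma B^2\kappa^{2T-6}$.

### 4.6 Quadratic Problems

The instance of Section 4.3 is a smoothed linear program. Its cost gradients are bounded by one, but its condition number is very large.

Exponential growth also occurs in well-conditioned problems. Let $\theta=1-\varepsilon$ and $\Theta=1+\varepsilon$. Theorem 4 treats quadratic $G_t$ and $\widehat G_t$ with $\mu$-strongly convex costs. At any fixed accuracy, $(1-\varepsilon^2)^{-T}$ paths suffice, up to polynomial factors. Every smaller base fails on instances with four variables per stage, at an accuracy and a condition number that do not depend on $T$.

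## 5 Conclusions

Accurate curvature and slope corrections of small kernel norm do not by themselves make convex multi-stage problems learnable from polynomially many paths. For bounded problems with $d\ge24T$, the cost of a curvature ratio $\kappa$ is $\kappa^{2T}$ paths, up to polynomial factors. This limits every modification of the algorithm of [10] that uses the same information.

The lower bounds do not cover policies that sample while they are executed, or algorithms that are also given conditional means of the process. Two questions remain open: the exact base for general convex problems in fixed dimension, and whether (3) can be attained without exhaustive search.

## A Complexity Analysis

The upper bound is proved first, followed by the lower bounds and the quadratic case. History arguments are omitted where no confusion can arise.

The following standard facts are used [3]. Total variation distance is at most $\sqrt{\mathrm{KL}/2}$ (Pinsker). An average of $M$ independent $[0,1]$-valued variables falls below its mean by $\tau$ with probability at most $e^{-2M\tau^2}$ (Hoeffding). Among $P$ such averages, the largest shortfall below the mean has expectation at most $\sqrt{\log P/(2M)}$.

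For a policy $x$, let $S_0(x):=0$ and
$$S_t(x):=\mathbb E\Big[\sum_{\tau\le t}F_\tau(x_\tau)+G_t(x_t)\Big]-J^*,$$
so that $S_T(x)$ is its excess cost. For $t<T$, let
$$D_t(y):=G_t(y)-G_t(x_t^*)-\nabla G_t(x_t^*)^\top(y-x_t^*),$$
and define $\widehat D_t$ from $\widehat G_t$ in the same way. Assumption 2 gives $\theta D_t\le\widehat D_t\le\Theta D_t$ at feasible points.

**Lemma 1.** *Every policy satisfies $\mathbb E D_t(x_t)\le S_t(x)\le S_T(x)$ for $t<T$.*

*Proof.* By (1),
$$S_t(x)-S_{t-1}(x)=\mathbb E[F_t(x_t)+G_t(x_t)-H_t(x_{t-1})]\ge0.\tag{8}$$
Hence $0\le S_t(x)\le S_T(x)$, and $S_t(x^*)=0$.

For $\lambda\in(0,1)$, the policy $x^\lambda:=x^*+\lambda(x-x^*)$ is feasible. The inequality $S_t(x^\lambda)\ge0$ and the convexity of the costs give
$$\mathbb E\Big[G_t(x_t)-G_t(x_t^*)-\frac{G_t(x_t^\lambda)-G_t(x_t^*)}{\lambda}\Big]\le S_t(x).$$
The integrand is nonnegative and increases to $D_t(x_t)$ as $\lambda\downarrow0$. Monotone convergence completes the proof. □

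**Lemma 2.** *Under Assumptions 1 and 2, the policy (2) satisfies, with $e_t:=g_t-g_t^*$,*
$$S_T\le4\sqrt d\,\kappa^T\sum_{t<T}\mathbb E\|e_t\|_2 .$$

*Proof.* Up to a constant, the objective in (2) is $F_t+G_t+\widehat D_t-D_t+e_t^\top x$. Let $x_t'$ attain the minimum in (1) with input $x_{t-1}$. Comparing $x_t$ with $x_t'$ in (2) gives
$$F_t(x_t)+G_t(x_t)-H_t(x_{t-1})\le(1-\theta)D_t(x_t)+(\Theta-1)D_t(x_t')+4\sqrt d\,\|e_t\|_2 .$$
A policy that begins with $x_1,\dots,x_{t-1},x_t'$ has $S_t$ equal to $S_{t-1}(x)$. Lemma 1 therefore gives $\mathbb ED_t(x_t')\le S_{t-1}$ as well as $\mathbb ED_t(x_t)\le S_t$. By (8),
$$\theta S_t\le\Theta S_{t-1}+4\sqrt d\,\mathbb E\|e_t\|_2 .$$
The claim follows by iteration, using $1/\theta\le\kappa$ and $S_T=S_{T-1}$. □

**Lemma 3.** *Under Assumptions 1–3, the algorithm of Section 3.2 has a candidate, depending only on the first $n$ paths, with $\mathbb E\|e_t\|_2^2\le4B^2/n$ for all $t<T$. In expectation, the returned policy costs at most $2T\sqrt{Tdn\log(3n)/N}$ more than this candidate.*

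*Proof.* Fix $t$ and identify $g_t^*$ with the function in Assumption 3. Let $g_{(i)}$ be its orthogonal projection on the span of the first $i$ basis functions, with $g_{(0)}=0$. The function $g_{(i+1)}$ agrees with $g_t^*$ at $\mathcal W_t^{i+1}$. Since $\phi_t(\mathcal W,\mathcal W)=1$, the error of $g_{(i)}$ at that point is at most the kernel norm of $g_{(i+1)}-g_{(i)}$. These increments are orthogonal, so
$$\sum_{i=0}^{n-1}\mathbb E\big\|(g_t^*-g_{(i)})(\mathcal W_t^{i+1})\big\|_2^2\le B^2 .$$
Thus, for some deterministic $i<n$, the function $g_{(i)}$ has mean squared error at most $B^2/n$ on an independent path. Rounding it to the net changes its values by at most $B/\sqrt n$. This proves the first claim.

For the second, condition on the first $n$ paths. There are at most $(3n)^{Tdn}$ candidates, their total costs lie in $[-T,T]$, and at least $N/2$ independent paths remain. The bound on the largest shortfall gives the result. □

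**Theorem 1.** *For $T\ge3$ and $N\ge2$, the upper bound (3) holds over the instances satisfying Assumptions 1–3. It is attained using only independent complete paths.*

*Proof.* Let $\varrho:=(B^2\kappa^{2T}/N)^{1/4}$. If $\varrho>1/2$, then (3) follows from $S_T\le2T$.

Otherwise $N\ge16$ and $\varrho^2N\ge1$. Take $n:=\lceil\varrho^2N\rceil\le2\varrho^2N\le N/2$. Lemmas 2 and 3 bound the expected excess cost by
$$\frac{8T\sqrt d\,\kappa^TB}{\sqrt n}+2T\sqrt{\frac{Tdn\log(3n)}N}\le8T\sqrt d\,\varrho+4T\sqrt{Td\log N}\,\varrho .$$
Since $8\le3\sqrt{T\log N}$, this gives (3). □

**Lemma 4.** *Let $p\ge1$, $N\ge2$ and $2^p\le20N$. Every function on $\{0,1\}^p$ whose values have Euclidean length at most $\delta$ has an extension whose squared kernel norm for $\phi_2$ is at most $10\cdot2^p\delta^2\sqrt{\log N}/\gamma$.*

*Proof.* For a standard normal $Z$, put $\Lambda:=\gamma_2^2/(2Z^2)$. The Laplace transform of the Lévy distribution gives $e^{-\gamma_2r}=\mathbb E\,e^{-\Lambda r^2}$ for $r\ge0$.

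On the cube, the matrix with entries $e^{-\Lambda\|z-z'\|_2^2}$ is the $p$-th tensor power of a $2\times2$ matrix, and its smallest eigenvalue is $(1-e^{-\Lambda})^p$. This is at least $1/2$ when $\Lambda\ge\log(2p)$.

Since $\mathbb P(|Z|\le x)\ge\frac23\min\{1,x\}$, the Gram matrix of $\phi_2$ on the cube has smallest eigenvalue at least
$$\frac{\gamma}{3\sqrt{2\log(2p)}}\ge\frac{\gamma}{10\sqrt{\log N}},$$
where $2p\le N^4$ was used. The squared norm of the minimum-norm interpolant is at most $2^p\delta^2$ divided by this eigenvalue. □

The next lemma adapts Assouad's method [11] to adaptive requests.

**Lemma 5.** *Consider the construction of Section 4.2. Suppose that, for every label, $g_t^*=0$ for $t\ne2$ and $\|g_2^*\|_2\le\delta\le1$. Let $L_1,\dots,L_m$ be $[0,1]$-valued functions whose average is at least $1/2$ at every feasible $y_{T-1}$. Put $\mathcal I:=2m\sum_t\pi_t^2$, and assume*
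$$\mathcal I\le\frac1{128},\qquad20480\,\mathcal I\,\delta^2N\sqrt{\log N}\le\gamma B^2.\tag{9}$$
*Then $p$ can be chosen so that Assumption 3 holds for every $\sigma$, and every algorithm has $\mathbb E\,L_{\sigma(z)}(y_{T-1})\ge1/4$ for some $\sigma$.*

*Proof.* Let $p\ge0$ be the least integer with $2^p\ge1024N\mathcal I$. If $p=0$, there is one stage-2 history, and the required kernel norm is at most $\delta\le B$. Otherwise $2^p<2048N\mathcal I\le16N$, and Lemma 4 with (9) gives Assumption 3.

Introduce a neutral law, under which each $w_{t+1}$ equals $(\ell,0)$ with $\ell$ uniform. On its support, the likelihood ratio of label $j$ is $1+\xi$, where
$$\xi=m\pi_t\mathbf 1_{\{\ell=j\}}-\pi_t-\pi_t^2\ge-1/2 .$$
Under the neutral law, $\mathbb E\xi=-\pi_t^2$ and $\mathbb E\xi^2\le m\pi_t^2$. Since $-\log(1+\xi)\le-\xi+\xi^2$, a whole continuation $(w_3,\dots,w_T)$ satisfies $\mathrm{KL}(\text{neutral}\,\|\,\text{label }j)\le\mathcal I$.

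Let $n:=\lfloor1/(128\mathcal I)\rfloor\ge1/(256\mathcal I)$. For $n$ independent continuations, the two laws are within $1/16$ in total variation.

Now draw $\sigma$ uniformly. Give each $z$ a list of independent continuations, and answer each request that involves $z$ from the next unused entry. Fix $z$, let $E_z$ be the event that fewer than $n$ of its entries are used, and execute the returned policy on $z$ with a fresh continuation.

Both $\mathbf 1_{E_z}$ and $\mathbf 1_{E_z}L_j(y_{T-1})$ are determined by the first $n-1$ entries, the fresh continuation, and variables independent of these and of $\sigma(z)$. Let $\mathbb P_0$ be the law obtained when the continuations of $z$ are neutral. Then
$$
\mathbb E\,L_{\sigma(z)}(y_{T-1})\ge\frac1m\sum_j\mathbb E_0[\mathbf 1_{E_z}L_j(y_{T-1})]-\frac1{16}\ge\frac{\mathbb P_0(E_z)}2-\frac1{16}\ge\frac{\mathbb P(E_z)}2-\frac3{32}.
$$
The event $E_z$ fails for at most $N/n\le2^p/4$ values of $z$. Averaging over $z$ gives at least $3/8-3/32>1/4$, so some $\sigma$ has the required property. □

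The next two lemmas concern the instance of Section 4.3. For $3\le t\le T-1$, define the scalar functions
$$
\begin{aligned}
A_t(\alpha)&:=a_th_{\eta_t}(\alpha)+a_t(\theta-1)\alpha+\frac{\mu_t}{2m}\alpha^2,\\
C_t(\beta)&:=\frac{a_t}{\kappa}h_{\zeta_t}(\beta)+a_t(\theta-\kappa^{-1})\beta+\frac{\mu_t(m-1)}{2m}\beta^2,\\
\psi_t(x)&:=\min\{A_t(\alpha)+C_t(\beta)\mid\alpha+\beta=x\}.
\end{aligned}
$$

**Lemma 6.** *(i) For $|x|\le1$, the minimizer satisfies $|\alpha|\le1$ and $-2\le\beta\le1/m$. For $1/2\le x\le1$, it satisfies $\beta=x/m$.*

*(ii) The function $\chi_t(x):=a_{t-1}h_{\eta_{t-1}}(x)+\mu_tx^2/2-\psi_t(x)$ is convex and continuously differentiable, with $|\chi_t'(0)|\le3a$ and $\chi_t'(1)-\chi_t'(-1)\le4\omega a$.*

*Proof.* The derivatives
$$
\begin{aligned}
A_t'(\alpha)&=\theta a_t+a_t\big(h_{\eta_t}'(\alpha)-1\big)+\mu_t\alpha/m,\\
C_t'(\beta)&=\theta a_t+\kappa^{-1}a_t\big(h_{\zeta_t}'(\beta)-1\big)+\mu_t(m-1)\beta/m
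\end{aligned}
$$
are increasing piecewise linear bijections. The minimizer is characterized by $A_t'(\alpha)=C_t'(\beta)$, and this common value is $\psi_t'(x)$. Hence $\alpha$ and $\beta$ increase with $x$.

For $x\ge1/2$, the choice $\beta=x/m$ makes both Huber derivatives equal to one, because $\eta_t,\zeta_t\le\omega<1/(2m)$. It therefore solves the equation. Monotonicity gives $\alpha\le1$ and $\beta\le1/m$ for $x\le1$. If $\alpha<-1\le x$, then $\beta>0$ and $A_t'(\alpha)<\theta a_t-2a_t<C_t'(\beta)$, which is impossible. This proves (i).

Except at finitely many points,
$$\psi_t''=\big(1/A_t''+1/C_t''\big)^{-1}\le\min\{A_t'',C_t''\}.$$
If $|x|>\eta_{t-1}=\eta_t+\zeta_t$, then $|\alpha|>\eta_t$ or $|\beta|>\zeta_t$, and so $\psi_t''\le\mu_t$. Otherwise,
$$\psi_t''\le\mu_t+\frac{a_t}{\kappa\zeta_t}=\mu_t+\frac{a_{t-1}}{\eta_{t-1}}.$$
Hence $\chi_t$ is convex.

By (i), $|\chi_t'(0)|=|A_t'(\alpha)|\le2a_t+\mu_t\le3a$, and $\psi_t'(1)\ge\theta a_t$. At $x=-1$, one of $\alpha$ and $\beta$ is at most $-1/2$, so $\psi_t'(-1)\le\theta a_t-2a_t/\kappa$. It follows that
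$$\chi_t'(1)-\chi_t'(-1)\le2a_{t-1}+2\mu_t-2a_t/\kappa=2\omega a_{t-1}+2\mu_t\le4\omega a.\qquad\square$$

**Lemma 7.** *There exist $k_t$, $b_t^j$ and $c_t^j$ for which (6) solves (5) on $\|u\|_\infty\le1$. The resulting problems have the properties listed after (1) and satisfy Assumptions 1 and 2. Their cost gradients have norm at most one at feasible points. Moreover, $g_t^*=0$ for $t\ne2$, and $\|g_2^*\|_2^2\le8ma_2^2$.*

*Proof.* The sets $\mathcal Y_t$ have closed convex graphs and compact values. They remain nonempty for $u$ near the unit cube, since $u'$ can be taken to be the projection of $u$ on the cube. Direct differentiation shows that $g^j$ is $(s^j,s^j)$ times a factor that is independent of $j$ and has magnitude at most $2a_2$.

*Recursion.* For $t=T-1$, take $k_t:=U_t$ and $c_t^j:=0$, and let $b_t^j$ be the remaining linear coefficient in (6).

Now suppose that (6) holds at a stage $t\ge3$. Then
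$$(f_t+V_t^j)(u',v')=\sum_i\big(A_t(s_i^ju_i')+C_t(s_i^jv_i')\big).$$
Let $\|u\|_\infty\le1$, and minimize the right side subject only to $u'+v'=u$. By Lemma 6(i), the minimizer has $\|u'\|_\infty\le1$, $v_j'\le2$, and $v_i'\le1/m$ for $i\ne j$. It thus belongs to $\mathcal Y_t(u,v)$, and the minimum in (5) is $\sum_i\psi_t(s_i^ju_i)$. Define
$$
\begin{aligned}
k_{t-1}(y)&:=f_{t-1}(y)-\frac{\mu_t}2\|u\|_2^2+\frac{a_{t-1}}{\kappa}\sum_ih_{\zeta_{t-1}}(v_i),\\
c_{t-1}^j(y)&:=\sum_i\big(\chi_t(s_i^ju_i)-\chi_t(0)-\chi_t'(0)s_i^ju_i\big).
\end{aligned}
$$
The first function is strongly convex because $\omega<1/(2m)$. The second is convex by Lemma 6(ii). Let $b_{t-1}^j$ be the linear coefficient in (6) at stage $t-1$ plus $(\chi_t'(0)s^j,0)$. Then (5) gives (6) at stage $t-1$.

In all cases, both blocks of $b_t^j$ are multiples of $s^j$, with factors that are independent of $j$ and at most $6a$ in magnitude.

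*Optimal trajectory.* The point $y_2^j$ belongs to $\mathcal Y_2$, and the gradient of $f_2+V_2^j$ vanishes there. Since $r_t\ge5/6$, Lemma 6(i) shows that the optimal successor of $y_{t-1}^j$ is $y_t^j$. At these points the Huber derivatives equal the entries of $s^j$, so
$$\nabla V_t^j(y_t^j)-\nabla\widehat G_t(y_t^j)=\mathbf 1_{\{t=2\}}\,g^j .$$
This proves the claims about $g_t^*$.

*Curvature.* The functions $\widehat G_t-\theta U_t$ and $\Theta U_t-\widehat G_t$ are nonnegative combinations of $f_t$ and Huber functions. Also, $V_t^j-U_t$ is linear and $r_t<1$. Assumption 2 follows.

*Scale.* Feasible points satisfy $\|u\|_\infty\le1$ and $\|v\|_\infty\le2$. Each $s^\ell$ is within $4$ of the average of $s^1,\dots,s^m$ in the 1-norm. Hence $f_t$ and the four terms of (4) are bounded in magnitude by
$$am,\qquad4am,\qquad18am,\qquad72a/\pi,\qquad4am,$$
respectively. The same numbers bound the 1-norms of their gradients. Their sum is $27am+0.72<1$. □

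**Theorem 2.** *For $T\ge3$, $d\ge24T$ and $N\ge2$, the lower bound (7) holds over the instances satisfying Assumptions 1–3. It already holds for instances with finite-support uncertainty and cost gradients of norm at most one, in which $g_t^*=0$ for $t\ne2$ and $\|g_2^*\|_2\le\kappa^{3-T}$.*

*Proof.* Use the instance of Section 4.3 with
$$Q:=\frac{\gamma B^2\kappa^{2T-6}}{N\sqrt{\log N}},\qquad\pi:=\frac{\min\{1,Q^{1/4}\}}{8m}.$$
With $\delta^2:=8ma_2^2$,
$$\mathcal I\le(m\pi)^2/3,\qquad\delta^2\le(m\pi)^2\kappa^{6-2T}/10^4.\tag{10}$$
Since $m\pi\le1/8$ and $(m\pi)^4\le Q$, condition (9) holds.

The sum of the state components is at least $m-3$ at stage 2 and falls by at most $3$ per stage. It is therefore at least $m/2$ at stage $T-1$, and the functions $L_j(y):=(u_j)_+$ are admissible in Lemma 5.

Under label $j$, keep only the Huber term of $u_j$ in $D_{T-1}$. With $\eta=\eta_{T-1}$, this gives
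$$D_{T-1}(y)\ge a_{T-1}\big(h_\eta(u_j)+u_j+\eta/2\big)\ge2a_{T-1}(u_j)_+\ge a\,L_j(y).\tag{11}$$
By Lemmas 1, 5 and 7, every algorithm has, for some $\sigma$, expected excess cost at least
$$\frac a4=\frac{\min\{1,Q^{1/4}\}}{19200\,T}.\qquad\square$$

**Theorem 3.** *Let $T\ge3$ and $d\ge24T$, and let $K\ge2$ satisfy $K\sqrt{\log K}\le\gamma B^2\kappa^{2T-6}$. Suppose that a policy is decoded from $K$ bits by a rule that may use the problem data but not the law of the process. Then, on some instance satisfying Assumptions 1–3, every such policy has excess cost at least $1/(20000\,T)$.*

*Proof.* Use Section 4.3 with $\pi=1/(8m)$ and $10K\le2^p<20K$. Lemma 4, with $K$ in place of $N$, and (10) give Assumption 3 for every $\sigma$.

Fix a policy and draw $\sigma$ uniformly. For each $z$, the conditional mean of $L_{\sigma(z)}(y_{T-1})$ depends on $\sigma$ only through $\sigma(z)$. These $2^p$ variables are independent and lie in $[0,1]$. Comparison with one neutral continuation, as in Lemma 5, shows that each has mean at least $7/16$.

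Their average is therefore below $1/4$ with probability at most $e^{-9\cdot2^p/128}<2^{-K}$. For some $\sigma$, the average is at least $1/4$ for all $2^K$ policies. Lemma 1 and (11) complete the proof. □

For the last result, let $\theta=1-\varepsilon$ and $\Theta=1+\varepsilon$ with $0<\varepsilon<1$. Define $\mathcal E_\mu(N)$ like $\mathcal E(N)$, restricted to instances in which every $F_t$ is $\mu$-strongly convex and $G_t$ and $\widehat G_t$ are quadratic on the set in Assumption 2.

**Theorem 4.** *Let $T\ge3$ and $N\ge2$.*

*(a) For every $\mu>0$ and every integer $1\le n\le N/2$,*
$$\mathcal E_\mu(N)\le\frac{2TB^2}{\mu n(1-\varepsilon^2)^T}+2T\sqrt{\frac{Tdn\log(3n)}N}.$$

*(b) For every $1<R<1/(1-\varepsilon^2)$, there are $\mu,c>0$, depending only on $\varepsilon$ and $R$, such that for $d\ge4$,*
$$\mathcal E_\mu(N)\ge c\,\min\Big\{1,\Big(\frac{\gamma B^2R^T}{N\sqrt{\log N}}\Big)^{1/2}\Big\}.$$
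*The hard instances have quadratic costs whose Hessian eigenvalues lie in $[\mu,1]$.*

*Proof.* (a) Let $P$ and $\widehat P$ be the Hessians of $G_t$ and $\widehat G_t$, so that $-\varepsilon P\preceq\widehat P-P\preceq\varepsilon P$. Write $\|x\|_P^2:=x^\top Px$. By first-order optimality, the decision (2) also minimizes $F_t+G_t+\Delta^\top x$ over the same set, where
$$\Delta:=(\widehat P-P)(x_t-x_t^*)+e_t .$$
Let $x_t'$ be as in Lemma 2 and put $\nu:=x_t'-x_t$. Strong convexity gives
$$
\begin{aligned}
F_t(x_t)+G_t(x_t)-H_t(x_{t-1})&\le\Delta^\top\nu-\tfrac12\|\nu\|_P^2-\tfrac\mu2\|\nu\|_2^2\\
&\le\tfrac{\varepsilon^2}2\|x_t-x_t^*\|_P^2+\tfrac1{2\mu}\|e_t\|_2^2 .
\end{aligned}
$$
The first term in the last line is $\varepsilon^2D_t(x_t)$. Lemma 1 and (8) yield
$$(1-\varepsilon^2)S_t\le S_{t-1}+\frac{\mathbb E\|e_t\|_2^2}{2\mu}.$$
Iteration and Lemma 3 prove (a).

(b) Let $\rho:=\sqrt R$. By continuity, there is $\mu\in(0,1)$ such that
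$$\rho=\frac{1-\mu}{\sqrt{1-\bar\varepsilon^2}},\qquad\bar\varepsilon:=\frac{\varepsilon}{1+\mu}.$$
Let $E:=\operatorname{diag}(1-\varepsilon,1+\varepsilon)$. The following unit vectors come from the extremal case of the Kantorovich inequality:
$$q:=\tfrac1{\sqrt2}\big(\sqrt{1+\bar\varepsilon},\sqrt{1-\bar\varepsilon}\big),\qquad\tilde q:=\tfrac1{\sqrt2}\big(\sqrt{1-\bar\varepsilon},\sqrt{1+\bar\varepsilon}\big).$$
The vector $Eq+\mu q$ is parallel to $\tilde q$, and $\tilde q^\top q=(1-\mu)/\rho$.

Use Section 4.2 with $m=2$ and $y\in\mathbb R^2$, and replace the data of Section 4.3 as follows. Let $\mathcal Y_2$ be the unit disc and, for $t\ge3$, let
$$\mathcal Y_t(y):=\{y'\mid\|y'\|_2\le1,\ \tilde q^\top y'=(1-\mu)q^\top y\}.$$
For $0<a\le\mu/3$, set
$$f_t:=\tfrac\mu2\|y\|_2^2,\qquad\widehat G_t:=\tfrac12y^\top Ey,\qquad a_t:=a\rho^{t-T+1},\qquad y_t^j:=(-1)^ja_tq .$$
The cost-to-go functions will be $V_t^j(y)=\frac12\|y\|_2^2+(l_t^j)^\top y$, where
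$$l_2^j:=-(1+\mu)y_2^j,\qquad l_t^j:=Ey_t^j-y_t^j\quad(t\ge3).$$
Note that $\|l_t^j\|_2\le2a_t$.

For $\|y\|_2\le1$, the minimizer of $f_{t+1}+V_{t+1}^j$ on the constraint line has norm at most $1-\mu+2a<1$. Hence (5) holds on the unit disc with $c_t^j=0$ and
$$
k_t(y)=\tfrac12\|y\|_2^2-\tfrac12(1+\mu)(1-\mu)^2(q^\top y)^2,\qquad b_t^j=l_t^j-(1-\mu)(\tilde q^\top l_{t+1}^j)\,q ,
$$
where the subtracted terms are omitted for $t=T-1$. The Hessian of $k_t$ has eigenvalues in $[\mu,1]$. Also, $\bar b_t=0$ and $\|b_t^j\|_2\le4\rho a_t$. The choice $\pi_t:=8\rho a_t/(1-\mu)$ therefore gives $|F_t|\le1$, and Assumptions 1 and 2 hold.

The trajectory $y_t^j$ is feasible. It is optimal because the gradient of $f_t+V_t^j$ there vanishes for $t=2$ and is parallel to $\tilde q$ for $t\ge3$. Consequently $g_t^*=0$ for $t\ne2$, and
$$\|g_2^*\|_2=\|Ey_2^j+\mu y_2^j\|_2\le\delta:=3a\rho^{3-T}.$$

Since the $\pi_t$ form a geometric sequence, $\mathcal I\le Ca^2$ for a constant $C$ that depends only on $\varepsilon$ and $R$. Take
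$$a^2:=c'\min\Big\{1,\Big(\frac{\gamma B^2R^T}{N\sqrt{\log N}}\Big)^{1/2}\Big\}.$$
For sufficiently small $c'=c'(\varepsilon,R)$, the requirements $a\le\mu/3$, $\pi_t\le1/4$ and (9) all hold.

Finally, let $L_j$ be the indicator of $(-1)^jq^\top y\le0$. Then $L_1+L_2\ge1$, and under label $j$,
$$D_{T-1}(y)=\tfrac12\|y-y_{T-1}^j\|_2^2\ge\tfrac12a^2L_j(y).$$
Lemmas 1 and 5 give an expected excess cost of at least $a^2/8$. □

## References

[1] H. Bauschke, J. Bolte, and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications. *Mathematics of Operations Research*, 42(2):330–348, 2017.

[2] D. Bertsimas and K. Villalobos Carballo. Multistage stochastic optimization via kernels. arXiv:2303.06515, 2023.

[3] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] R. Cheung and W. Powell. SHAPE - A stochastic hybrid approximation procedure for two-stage stochastic programs. *Operations Research*, 48(1):73–79, 2000.

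[5] J. Kleinberg and S. Oren. Time-inconsistent planning: A computational problem in behavioral economics. In *ACM Conference on Economics and Computation*, 2014.

[6] V. Leclère. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713, 2026.

[7] A. Ng and M. Jordan. PEGASUS: A policy search method for large MDPs and POMDPs. In *Uncertainty in Artificial Intelligence*, 2000.

[8] H. Park and G. Hanasusanto. Sample complexity of data-driven multistage stochastic programming under Markovian uncertainty. arXiv:2412.19299, 2024.

[9] A. Shapiro and A. Nemirovski. On complexity of stochastic programming problems. In *Continuous Optimization*, pages 111–146. Springer, 2005.

[10] T. Tinoco De Rubira, L. Roald, and G. Hug. Multi-stage stochastic optimization via parameterized stochastic hybrid approximation. Preprint, May 2017.

[11] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

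[12] R. Wang, D. Foster, and S. Kakade. What are the statistical limits of offline RL with linear function approximation? In *International Conference on Learning Representations*, 2021.

[13] G. Weisz, P. Amortila, and Cs. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. In *Algorithmic Learning Theory*, 2021.

[14] C. Williams and M. Seeger. Using the Nyström method to speed up kernel machines. In *Advances in Neural Information Processing Systems 13*, 2001.
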